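\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\ox}{\otimes}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ep}{\epsilon}
\newcommand{\Rm}{R_{\mathrm{mar}}}
\newcommand{\Rc}{R_{\mathrm{cat}}}
\newcommand{\Rs}{R_{\mathrm{sub}}}

\title{Decoupling the copies: an operational de Finetti theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $n$ quantum systems of fixed finite dimension, shared among a fixed number of parties and in an arbitrary joint state, can be turned into a tensor power by local operations, classical communication (LOCC) and $O(n^{9/10})$ ebits. The parties learn a state $\tau$ and are left, up to vanishing trace distance, with $\tau^{\otimes n}$, which given $\tau$ is decoupled from any environment. The average few-body marginals of the input are asymptotically preserved. The method is to drive the systems to a highest weight vector with a distributed quantum query algorithm. It follows that a source whose average two-body marginal tends to $\sigma\otimes\sigma$ can be converted to $\sigma^{\otimes n}$ with $o(n)$ ebits. For every distillable source state and every mixed target, we deduce that the LOCC conversion rate is not increased by correlated catalysts or by checking the error one copy at a time, and that it equals the best bound given by continuous, additive, strongly superadditive entanglement monotones.
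\end{abstract}

\section{Background and notation}\label{sec:intro}

Most rates in quantum Shannon theory are computed for tensor powers. In the decoupling proof of the quantum channel coding theorem by Hayden, Horodecki, Winter and Yard~\cite{HHWY}, a tensor power appears twice. The code is cut out of one by a unitarily covariant measurement, and its average input is close to another, which lets it serve inside larger protocols. Here we ask what it costs to \emph{make} a tensor power out of systems that are correlated in an unknown way. In one laboratory this is easy: estimate the state and prepare fresh copies. When each system is shared among distant parties, that procedure uses entanglement proportional to the number of systems. We prove that a sublinear amount is enough.

De Finetti theorems offer several substitutes for such a result. A permutation invariant state is close to a mixture of tensor powers once almost all of its systems are discarded~\cite{CKMR}. If few are discarded, it is close to a mixture of tensor powers with defects~\cite{Renner}. It is also dominated by a mixture of tensor powers, up to a polynomial factor~\cite{CKR}. None of these yields $n-o(n)$ independent copies, so robustness to correlations has been studied task by task~\cite{MSR,Datta}.

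The same gap appears in entanglement conversion. Ganardi, Kondra and Streltsov~\cite{GKS} showed that, for distillable states, correlated catalysis~\cite{KDS} amounts to asymptotic conversion with the error checked one copy at a time, and that it does not increase the distillable entanglement. Lami, Regula and Streltsov~\cite{LRS} ruled out catalytic distillation from states with positive partial transpose, and asked whether correlated catalysts improve the rate of any conversion at all. The closest work to ours is a group of recent papers~\cite{C1,C2,C3,C4,C5} showing that correlations among copies cannot lower the entanglement cost; \cite{C2} treats some other measures as well, and \cite{C5} uses random shuffling, as we do. They settle the question when the source consists of ebits. A mixed source calls for a protocol that converts the correlated state itself into independent copies, and to our knowledge none was available. We give one, which works for all inputs and any fixed number of parties.

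After fixing notation, we state the two main results and reduce entanglement consumption to counting queries. Section~\ref{sec:oneshot} proves a one-shot theorem that assumes nothing about the input. Section~\ref{sec:rates} derives the main results from it and characterizes conversion rates by additive monotones. Section~\ref{sec:final} discusses consequences and limits. Lemmas are proved in the Appendix.

There are $K\geq2$ parties, the first of whom is Alice. A \emph{system} $S$ has finite dimension $d\geq2$ and is a tensor product of $K$ shares, one for each party. Constants in $O(\cdot)$ depend only on $d$ and $K$ unless we say otherwise. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms, and measure errors in the former. For a state $\omega$ on $S^n$, let $\omega_k$ be its marginal on $k$ systems, averaged over all ordered choices of $k$ distinct systems.

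Let $\Phi$ consist of one Bell pair between Alice and each other party. A protocol has \emph{cost} $c$ if it is an LOCC map that also consumes $\Phi^{\ox c}$. By teleportation, Alice can distribute $m$ systems in any joint state at cost $O(m)$. For states $\rho$ and $\sigma$, possibly on different systems, we consider four rates. Each is the supremum of the numbers $r$ with the stated property.
\begin{itemize}
\item $R(\rho\to\sigma)$: LOCC maps take $\rho^{\ox n}$ to $\sigma^{\ox\lfloor rn\rfloor}$ with error tending to zero.
\item $\Rs(\rho\to\sigma)$: protocols of cost $o(n)$ do so.
\item $\Rm(\rho\to\sigma)$: for every $\ep>0$ there are $k$ and $\ell\geq rk$ and an LOCC map taking $\rho^{\ox k}$ to $\ell$ systems, each of whose marginals is within $\ep$ of $\sigma$.
\item $\Rc(\rho\to\sigma)$: as for $\Rm$, but the map also acts on a finite-dimensional shared \emph{catalyst}. It starts from $\rho^{\ox k}\ox\xi$ and must leave the catalyst with marginal exactly $\xi$.
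\end{itemize}
The last definition is at least as permissive as the correlated catalytic rate of~\cite{LRS}. We call $\rho$ \emph{distillable} if $R(\rho\to\Phi)>0$.

\begin{theorem}[Tensor powers from two-body marginals]\label{thm:iid}
Let $\sigma$ be a state on $S$ and let $\delta_n\to0$. There are protocols of cost $o(n)$ that take every state $\omega$ on $S^n$ satisfying
\[
\|\omega_2-\sigma\ox\sigma\|_1\leq\delta_n
\]
to $\sigma^{\ox n}$, with error tending to zero uniformly in $\omega$. If $\sigma$ is distillable, LOCC maps alone do the same with $n-o(n)$ output copies.
\end{theorem}

\begin{theorem}[Equality of conversion rates]\label{thm:rates}
For all $\rho$ and $\sigma$,
\[
R(\rho\to\sigma)\leq\Rm(\rho\to\sigma)=\Rc(\rho\to\sigma)\leq\Rs(\rho\to\sigma).
\]
If $\rho$ is distillable, all four rates are equal.
\end{theorem}

We save entanglement by addressing the systems in superposition, following Buhrman, Cleve and Wigderson~\cite{BCW}. Suppose Alice holds a register $S_0\simeq S$ and an index register $I$ ranging over a publicly known set of $g$ systems. A \emph{query} is the unitary
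\[
Q=\sum_i\proj{i}^I\ox\mathrm{SWAP}^{S_0S_i}.
\]

\begin{lemma}[Cost of a query]\label{lem:query}
A query to $g$ systems can be performed exactly at cost $O(\log 2g)$.
\end{lemma}

Operations on Alice's own registers are free. We use three standard algorithms.
\begin{enumerate}
\item[(A1)] \emph{Singular vector transformation}~\cite{GSLW}. Given projectors $\Pi,\Pi'$ and $\delta,\ep\in(0,\frac12)$, there is a product $A$ of a global phase and $O(\delta^{-1}\log\ep^{-1})$ operators $e^{i\theta\Pi}$, $e^{i\theta\Pi'}$ with the following property. Every unit vector $v$ with $\Pi\Pi'\Pi v=s^2v$ and $s\geq\delta$ satisfies $\|Av-\Pi'v/s\|\leq\ep$.
\item[(A2)] \emph{Hamiltonian simulation and phase estimation}~\cite{LC,GSLW,Kitaev}. Let $0\leq H\leq1$ equal $(\bra0\ox1)V(\ket0\ox1)$ for a unitary $V$. There is a measurement whose Kraus operators are fixed functions of $H$ and which, on each eigenspace, returns the eigenvalue to within $\delta$ with probability at least $1-\ep$. It can be implemented to error $\ep$ with $O(\delta^{-1}\log^2(1/\delta\ep))$ uses of controlled $V$ and $V^\dagger$.
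\item[(A3)] \emph{Exact search}~\cite{BHMT}. If exactly one of $g$ items is marked, it can be found with certainty by $O(\sqrt g)$ calls to the phase oracle.
\end{enumerate}

\section{One-shot version}\label{sec:oneshot}

The following theorem underlies all of our results. It says that a channel which estimates the state and prepares fresh copies can be carried out with little entanglement.

\begin{theorem}[Operational de Finetti theorem]\label{thm:oneshot}
For every $n$ there is a protocol of cost $O(n^{9/10})$ that acts on $n$ systems, announces a density matrix $\tau$ and returns $n$ systems, with the following properties. For every input $\omega^{S^nE}$, with $E$ an arbitrary environment, the final state is within $O(n^{-1/20})$ of
\begin{equation}\label{eq:ideal}
\sum_\tau\proj{\tau}\ox\tau^{\ox n}\ox\omega^E_\tau ,
\end{equation}
where $\omega_\tau^E$ is the unnormalized state of $E$ when $\tau$ is announced. Moreover, for each fixed $k$,
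\begin{equation}\label{eq:marginals}
\|\bE\,\tau^{\ox k}-\omega_k\|_1=O(n^{-1/10}),
\end{equation}
with a constant that may depend on $k$.
\end{theorem}

We first recall some representation theory~\cite{GW}. On $S^M$, let $J(X)=\sum_iX^{(i)}$, where $X^{(i)}$ is the matrix $X$ acting on system $i$. Given an orthonormal basis $\ket1,\dots,\ket d$ of $S$, put $J_{ab}=J(\ket a\!\bra b)$. The vector $t$ of eigenvalues of $J_{11},\dots,J_{dd}$ is the \emph{weight}. Schur--Weyl duality gives
\[
S^M=\bigoplus_\mu V_\mu\ox[\mu],
\]
where the \emph{shape} $\mu$ runs over partitions of $M$ into at most $d$ parts, and $V_\mu$ and $[\mu]$ are irreducible representations of the unitary and symmetric groups. The projector $P_\mu$ onto shape $\mu$ does not depend on the basis and commutes with every $J(X)$.

Let $H_\mu$ be the space of \emph{highest weight vectors} of weight $\mu$, meaning those annihilated by all $J_{ab}$ with $a<b$. It consists of the vectors whose shape and weight both equal $\mu$, and it carries one copy of $[\mu]$. For a unitary $W$ on $S$, let $\pi_{\mu,W}$ be maximally mixed on $W^{\ox M}H_\mu$. We set $\pi_{\mu,W}=0$ if $\mu$ is not a partition.

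By Schur's lemma, a random permutation turns any state on $W^{\ox M}H_\mu$ into $\pi_{\mu,W}$ and decouples it from the environment. A tensor power is a mixture of these states, and the mixture hardly changes when $\mu$ is shifted slightly. It will therefore be enough to reach a highest weight vector with roughly the right weight. The distribution in the next lemma comes from Keyl's covariant measurement~\cite{Keyl}.

\begin{lemma}[Decomposition of a tensor power]\label{lem:decomp}
Let $\tau$ have eigenvalues $p_1>\dots>p_d$ with $p_a-p_{a+1}\geq\gamma>0$ for $a=1,\dots,d$, where $p_{d+1}=0$. For $L\geq2$ put $\ep_L=C\sqrt{(\log L)/L}$, with $C$ a suitable constant. There is a random pair $(\lambda,W)$, consisting of a partition of $L$ and a unitary, such that:
\begin{enumerate}
\item[(i)] with probability at least $1-1/L$, we have $\|W\diag(\lambda/L)W^\dagger-\tau\|_2\leq\ep_L$;
\item[(ii)] for $r\geq1$ and every fixed $e\in\mathbb Z^d$ with $\sum_ae_a=0$ and $\|e\|_\infty\leq r$,
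\[
\|\bE\,\pi_{\lambda+e,W}-\tau^{\ox L}\|_1=O(r\ep_L/\gamma).
\]
\end{enumerate}
\end{lemma}

To track progress towards $H_\mu$, define on the joint eigenspace of shape $\mu$ and weight $t$
\[
N_k=\sum_{a\leq k}(\mu_a-t_a),\qquad N=\sum_{k=1}^{d-1}N_k .
\]
Each $N_k$ is a nonnegative integer, so $\|\mu-t\|_\infty\leq N$. For $a<b$, the operator $J_{ab}$ preserves $\mu$ and lowers $N$ by $b-a$.

\begin{lemma}\label{lem:casimir}
On the joint eigenspace of shape $\mu$ and weight $t$, the operator $\Gamma=\sum_{a<b}J_{ab}^\dagger J_{ab}$ equals
\[
\frac12\sum_{k=1}^{d-1}N_k\big(\mu_k-\mu_{k+1}+t_k-t_{k+1}+2\big).
\]
\end{lemma}

Finally, for a state $\zeta$ on several systems and a Hermitian matrix $T$, define
\[
v(\zeta,T)=\sum_\alpha\Tr\Big[\zeta\,\big(J(X_\alpha)-\Tr X_\alpha T\big)^\dagger\big(J(X_\alpha)-\Tr X_\alpha T\big)\Big],
\]
where $\{X_\alpha\}$ is an orthonormal basis of the $d\times d$ matrices. The sum does not depend on that basis, and the triangle inequality gives
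\begin{equation}\label{eq:triangle}
\sqrt{v(\zeta,T')}\leq\sqrt{v(\zeta,T)}+\|T-T'\|_2 .
\end{equation}

\begin{lemma}[Estimation]\label{lem:estimate}
For large $n$, let $m=\lceil n^{9/10}\rceil$ and $M=n-m+md(d+1)/2$. There is a protocol of cost $O(m)$ which, on any input $\omega$, produces an outcome $y$, a density matrix $\tau$ determined by $y$, and $M$ systems in a conditional state $\zeta_y$. The spectrum of $\tau$ satisfies the hypothesis of Lemma~\ref{lem:decomp} with $\gamma=m/M$, the bound (\ref{eq:marginals}) holds, and
\begin{equation}\label{eq:spread}
\bE\,v(\zeta_y,M\tau)=O(n^{11/10}).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
We may assume that $n$ is large. The protocol has five steps.

\medskip\noindent\emph{Step 1: choosing the target.}
Run the protocol of Lemma~\ref{lem:estimate} and announce $\tau$. This gives (\ref{eq:marginals}). From now on we regard $\zeta_y$ as a state on $S^ME$. Let $p$ be the spectrum of $\tau$, so that $M(p_a-p_{a+1})\geq m$. Put $L=M+m$. Alice draws $(\lambda,W)$ as in Lemma~\ref{lem:decomp}.\footnote{By Carath\'eodory's theorem, the resulting mixture of protocols can be replaced by a finite one.} Call the pair \emph{typical} if it satisfies the bound in (i). In that case $\|\lambda/L-p\|_\infty\leq\ep_L$ by Weyl's inequality. In the remaining steps, weights and the operators $J_{ab}$ refer to the basis formed by the columns of $W$, which we again write as $\ket a$.

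Let $N_*=\lfloor4n^{3/10}\rfloor$. For $0\leq j\leq N_*$, let $\cG_j$ be the span of the joint eigenspaces with
\[
\|\mu-Mp\|_\infty\leq2n^{3/5}\quad\text{and}\quad N\leq j .
\]
Let $w$ be the probability that $\zeta_y$ is found outside $\cG_{N_*}$. We claim that, on average over $y$ and $(\lambda,W)$,
\begin{equation}\label{eq:w}
\bE\,w=O(n^{-1/10}).
\end{equation}
For a typical pair, (\ref{eq:triangle}) gives
\[
v\big(\zeta_y,MW\diag(p)W^\dagger\big)\leq2v(\zeta_y,M\tau)+O(n\log n).
\]
Evaluated in the basis $\ket a\!\bra b$, the left side is at least the expectation of $\|t-Mp\|_2^2+\Gamma$. By (\ref{eq:spread}) and Markov's inequality, this observable exceeds $n^{6/5}$ with probability $O(n^{-1/10})$. On an eigenspace where it does not, $\|t-Mp\|_\infty\leq n^{3/5}$, so $t_k-t_{k+1}\geq m/2$ for all $k<d$. Lemma~\ref{lem:casimir} then gives
\begin{equation}\label{eq:gap}
\Gamma\geq mN/4 .
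\end{equation}
Hence $N\leq N_*$ and $\|\mu-Mp\|_\infty\leq n^{3/5}+N_*\leq2n^{3/5}$. This proves (\ref{eq:w}).

\medskip\noindent\emph{Step 2: raising the weight.}
Consider the channel $\mathcal C$ whose Kraus operators are the projector onto $\ker\Gamma$ and the operators $J_{ab}\Gamma^{-1/2}$ for $a<b$, with the inverse taken on the support. Throughout $\cG_{N_*}$ we have $t_k-t_{k+1}\geq m/2$, so (\ref{eq:gap}) holds there. In particular, the kernel of $\Gamma$ in $\cG_{N_*}$ is $\cG_0$, and all other eigenvalues there are at least $m/4$. The channel $\mathcal C$ fixes states on $\cG_0$ and takes states on $\cG_j$ to states on $\cG_{j-1}$ for $j\geq1$. Thus $N_*$ applications take any state on $\cG_{N_*}$ to one on $\cG_0$. All Kraus operators commute with every $P_\mu$.

To implement $\mathcal C$, Alice prepares $I$ in the uniform superposition $\ket u$ of the $M$ indices, and two registers $S_0'S_0$ in the state $\ket\phi=d^{-1/2}\sum_a\ket a\ket a$. Put
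\[
\Pi=\proj u\ox\proj\phi,\qquad
\Pi_<=\proj u\ox\sum_{a<b}\proj a\ox\proj b,\qquad
\Pi'=Q^\dagger\Pi_<Q .
\]
For every vector $\ket\psi$ of $S^M$,
\[
\Pi_<Q\ket u\ket\phi\ket\psi=\frac1{M\sqrt d}\,\ket u\sum_{a<b}\ket a\ket b\,J_{ab}\ket\psi .
\]
So $\Pi\Pi'\Pi$ acts as $\Gamma/(dM^2)$ on the range of $\Pi$. Alice applies (A1) with $\delta=\sqrt{m/(4dM^2)}$ and $\ep=n^{-2}$. She then measures $\Pi'$, applies $Q$ if the outcome is positive, and discards her registers.

If $\Gamma\ket\psi=0$, then $\ket u\ket\phi\ket\psi$ is fixed by $\Pi$ and annihilated by $\Pi'$, so it only acquires a fixed phase and gives the negative outcome. Any other eigenvector of $\Gamma$ in $\cG_{N_*}$ is mapped, to within $\ep$, to $\ket u\sum_{a<b}\ket a\ket bJ_{ab}\Gamma^{-1/2}\ket\psi$. Orthogonal eigenvectors $v$ of $\Pi\Pi'\Pi$ generate orthogonal spaces $\mathrm{span}\{v,\Pi'v\}$, each invariant under both projectors, so the same error bound holds for superpositions. This implements $\mathcal C$ on $\cG_{N_*}$ with error $O(n^{-2})$, using $O(n^{11/20}\log n)$ queries. The $N_*$ applications have total error $O(1/n)$ and, by Lemma~\ref{lem:query}, total cost $O(n^{17/20}\log^2n)$.

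\medskip\noindent\emph{Step 3: estimating the weight.}
With two queries, Alice can flip a flag unless the indexed system is in the state $\ket a$. With $I$ in the state $\ket u$, this presents $J_{aa}/M$ as a block of a unitary. Put $r=n^{1/5}$. For each $a<d$ she uses (A2) to obtain an integer $\nu_a$ within $r/d$ of $t_a$, and she sets $\nu_d=M-\sum_{a<d}\nu_a$. Up to error $O(1/n)$, this is a measurement whose Kraus operators are functions of $t$. Its outcome distribution $q(\nu|t)$ does not depend on $(\lambda,W)$, and
\begin{equation}\label{eq:count}
\sum_{\nu:\,\|\nu-t\|_\infty\leq r}q(\nu|t)\geq1-O(1/n)\quad\text{for all }t .
\end{equation}
The cost is $O(n^{4/5}\log^3n)$.

\medskip\noindent\emph{Step 4: correcting the weight.}
Let $s=\lambda-\nu$, whose entries sum to $m$. Suppose that $(\lambda,W)$ is typical, that the state lies in $\cG_0$, where $t=\mu$, and that $\|\nu-\mu\|_\infty\leq r$. Then $s=mp+O(n^{3/5})$. Since $m(p_a-p_{a+1})\geq m^2/M=\Omega(n^{4/5})$ for all $a\leq d$, the vector $s$ is a partition.

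For each $k\leq d$, Alice distributes $s_k-s_{k+1}$ copies of the $k$-system antisymmetric state $\ket1\wedge\dots\wedge\ket k$, where $s_{d+1}=0$. These $m$ systems form a highest weight vector of weight $s$, and they cost $O(m)$. A tensor product of highest weight vectors is a highest weight vector, so the component of shape $\mu$ becomes a highest weight vector of weight $\lambda+\mu-\nu$ on $L$ systems. If $s$ is not a partition, she distributes $m$ arbitrary systems.

\medskip\noindent\emph{Step 5: shuffling.}
The parties apply a common uniformly random permutation to the $L$ systems. They keep $n$ of the systems and discard every record except $\tau$.

\medskip
The total cost is $O(n^{9/10})$. To find the final state, fix $y$ and a typical pair $(\lambda,W)$, and put $\zeta^E_\mu=\Tr_{S^M}[P_\mu\zeta_y]$. Let $\tilde\zeta$ be the unnormalized projection of $\zeta_y$ onto $\cG_{N_*}$, and define $\tilde\zeta^E_\mu$ in the same way. The gentle measurement lemma, and the fact that this projection commutes with $P_\mu$, give
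\[
\|\tilde\zeta-\zeta_y\|_1\leq2\sqrt w,\qquad\sum_\mu\|\tilde\zeta^E_\mu-\zeta^E_\mu\|_1=w .
\]
Run Steps 2--5 on $\tilde\zeta$. The channel $\mathcal C$ leaves each $\tilde\zeta^E_\mu$ unchanged. For given $\nu$, different shapes $\mu$ lead in Step 4 to inequivalent irreducible representations of the symmetric group. By Schur's lemma, the permutation removes all coherence between them and makes each maximally mixed and independent of $E$. The true state of $S^LE$ is therefore within $O(\sqrt w+1/n)$ of
\begin{equation}\label{eq:final}
\sum_\mu\ \sum_{\nu:\,\|\nu-\mu\|_\infty\leq r}q(\nu|\mu)\ \pi_{\lambda+\mu-\nu,W}\ox\zeta^E_\mu .
\end{equation}
Neither $q(\nu|\mu)$ nor $\zeta^E_\mu$ depends on $(\lambda,W)$. We may thus average (\ref{eq:final}) over all pairs term by term, using Lemma~\ref{lem:decomp}(ii) with $e=\mu-\nu$. By (\ref{eq:count}), the average is within
\[
O(r\ep_LM/m+1/n)=O\big(n^{-1/5}\sqrt{\log n}\big)
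\]
of $\tau^{\ox L}\ox\zeta_y^E$. Atypical pairs add $O(1/n)$ to the error. Finally we average over $y$. By (\ref{eq:w}) and concavity, $\bE\sqrt w=O(n^{-1/20})$, which proves (\ref{eq:ideal}).
\end{proof}

\section{Application to conversion rates}\label{sec:rates}

Theorem~\ref{thm:oneshot} delivers a power of a random state $\tau$. Even if $\tau$ is close to the desired $\sigma$, their $n$th powers may be far apart, and $\sigma$ may have smaller support. The next lemma repairs this by a distributed search for the faulty copies.

\begin{lemma}[Repair]\label{lem:repair}
Let $\eta>0$ and $\|\tau-\sigma\|_1\leq\eta$. There are protocols of cost $O(\eta^{1/9}n)$ taking $\tau^{\ox n}$ to $\sigma^{\ox n}$. For fixed $\eta$, their error tends to zero as $n\to\infty$, uniformly in $\tau$ and $\sigma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
We may take $\delta_n$ to be nonincreasing. Run the protocol of Theorem~\ref{thm:oneshot}. If $F$ is the flip operator on two systems, then (\ref{eq:marginals}) gives
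\begin{equation}\label{eq:conc}
\bE\|\tau-\sigma\|_2^2=\Tr[F\,\bE\,\tau^{\ox2}]-2\Tr[\sigma\,\bE\,\tau]+\Tr\sigma^2\leq3\delta_n+O(n^{-1/10}).
\end{equation}
For fixed $\eta$, we therefore have $\|\tau-\sigma\|_1\leq\eta$ with probability tending to one. In that event apply Lemma~\ref{lem:repair}. The error tends to zero uniformly in $\omega$, and the cost is $O(\eta^{1/9}n+n^{9/10})$. Letting $\eta$ tend to zero slowly enough proves the first claim.

Now let $\sigma$ be distillable. We obtain the required entanglement from the input. Fix $c>0$ so small that, for all large $\ell$, there is a quantum code that encodes $\lfloor\ell/2\rfloor$ qubits into $\ell$ and corrects $2c\ell$ errors~\cite{CS}. Choose $k$ and an LOCC map taking $\sigma^{\ox k}$ to a state of fidelity at least $1-c$ with $\Phi$. Permute the input at random and apply this map to $\ell$ disjoint blocks of $k$ systems, where $\ell\to\infty$ and $\ell=o(n)$.

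By (\ref{eq:marginals}) and (\ref{eq:conc}), $\omega_{2k}\to\sigma^{\ox2k}$ uniformly in $\omega$. Chebyshev's inequality then shows that, with probability tending to one, Bell measurements on the resulting pairs would find errors in at most $2c\ell$ blocks. Teleportation through the pairs applies a Pauli error with the distribution of those measurement outcomes~\cite{BDSW}. By teleporting encoded halves of Bell pairs, Alice thus establishes $\Phi^{\ox\lfloor\ell/2\rfloor}$ with vanishing error. This state is pure, so it is asymptotically independent of the remaining $n-k\ell$ systems, whose two-body marginal is still $\omega_2$. We choose $\ell=o(n)$ large enough to pay for the first claim on those systems.
\end{proof}

For distillable sources, a catalyst can be prepared once and then reused~\cite{GKS}. The following lemma finds a substitute for it even when the catalyst cannot be prepared from the source.

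\begin{lemma}[Removing the catalyst]\label{lem:catalyst}
For all $\rho$ and $\sigma$, we have $\Rc(\rho\to\sigma)\leq\Rm(\rho\to\sigma)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
The definitions give $R\leq\Rm\leq\Rc$, so $\Rm=\Rc$ by Lemma~\ref{lem:catalyst}. Let $0<r<\Rm(\rho\to\sigma)$. Given $\ep$, take an LOCC map from $\rho^{\ox k}$ to $\ell\geq rk$ systems with marginals within $\ep$ of $\sigma$, and apply it to $b=\lfloor n/k\rfloor$ blocks of $\rho^{\ox n}$. Two randomly chosen outputs lie in the same block with probability at most $1/b$, and otherwise they are independent. The joint output $\omega$ therefore satisfies
\[
\|\omega_2-\sigma\ox\sigma\|_1\leq2\ep+2/b .
\]
Let $\ep$ tend to zero so slowly that $b\to\infty$, and keep at most $rn$ outputs, chosen at random. Theorem~\ref{thm:iid} converts them into $(r-o(1))n$ independent copies of $\sigma$ at cost $o(n)$. Hence $\Rm\leq\Rs$. If $\rho$ is distillable, a cost of $o(n)$ can be paid by distilling $o(n)$ copies of $\rho$, so $\Rs\leq R$.
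\end{proof}

One case deserves separate mention. Let $\rho^{ST}$ be a state on two shared systems. Take two copies and pair the $S$ of each with the $T$ of the other. Both pairs have marginal $\rho^S\ox\rho^T$, so Theorem~\ref{thm:rates} gives
\begin{equation}\label{eq:product}
\Rs\big(\rho^{ST}\to\rho^S\ox\rho^T\big)\geq1 .
\end{equation}
Correlations can thus be removed at no loss of rate and at sublinear cost.

Let $\mathcal F$ be the class of functions $f$ from $K$-party states to $[0,\infty)$ that are nonincreasing under LOCC, continuous on each fixed system, additive on tensor products, and strongly superadditive, meaning $f(\rho^{ST})\geq f(\rho^S)+f(\rho^T)$. Such functions are known to bound conversion rates~\cite{FLTP,LRS}. We can now show that these bounds are complete. The separation argument below follows Fritz~\cite{Fritz}. The new ingredients are (\ref{eq:product}) and Lemma~\ref{lem:repair}, which force the separating functional to lie in $\mathcal F$.

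\begin{theorem}[Additive monotones determine the rate]\label{thm:dual}
For all $\rho$ and $\sigma$,
\[
\Rs(\rho\to\sigma)=\inf\Big\{\frac{f(\rho)}{f(\sigma)}\ :\ f\in\mathcal F,\ f(\sigma)>0\Big\},
\]
where $\inf\emptyset=\infty$. If $\rho$ is distillable, this also equals $R(\rho\to\sigma)$.
\end{theorem}

\begin{proof}
Let $f\in\mathcal F$, and suppose that protocols of cost $o(n)$ achieve rate $r$. The four properties of $f$ give
\[
nf(\rho)+o(n)f(\Phi)\geq f(\text{output})\geq\lfloor rn\rfloor\big(f(\sigma)-o(1)\big),
\]
so $f(\rho)\geq rf(\sigma)$.

For the other direction, let $c(\alpha\to\beta)$ be the infimum of the $c\geq0$ for which protocols of cost at most $cn$ take $\alpha^{\ox n}$ to $\beta^{\ox n}$ with vanishing error. It is finite, and a diagonal argument shows that it vanishes exactly when $\Rs(\alpha\to\beta)\geq1$. We also have $c(\alpha\ox\chi\to\beta\ox\chi)=c(\alpha\to\beta)$ for every $\chi$. Here ``$\leq$'' is immediate. For ``$\geq$'', prepare $\lceil n/j\rceil$ copies of $\chi$ at cost $O(n/j)$, use them $j$ times in succession, and let $j$ grow.

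Identify locally isomorphic states, and form the abelian group of formal differences $[\beta]-[\alpha]$, with addition given by the tensor product. By the last paragraph, $c([\beta]-[\alpha])=c(\alpha\to\beta)$ is well defined. It is subadditive and satisfies $c(jx)=jc(x)$ for positive integers $j$, so it extends to a sublinear functional on the associated rational vector space.

Suppose $\ell/k>\Rs(\rho\to\sigma)$. Then $x=\ell[\sigma]-k[\rho]$ has $c(x)>0$. The Hahn--Banach theorem gives a real additive functional $f\leq c$ with $f(x)=c(x)$. Read as a function on states, it satisfies
\[
f(\beta)-f(\alpha)\leq c(\alpha\to\beta)\quad\text{for all }\alpha,\beta .
\]
Hence $f$ is nonincreasing under LOCC, and it is nonnegative because a state can be discarded. It is strongly superadditive by (\ref{eq:product}) and continuous by Lemma~\ref{lem:repair}. So $f\in\mathcal F$, and $f(x)>0$ says that $f(\sigma)>0$ and $f(\rho)/f(\sigma)<\ell/k$. The last claim follows from Theorem~\ref{thm:rates}.
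\end{proof}

\section{Final remarks}\label{sec:final}

We have shown that independence among shared quantum systems can be produced with sublinear entanglement. A random permutation leaves only collective degrees of freedom, the ones that appear in quantum local asymptotic normality~\cite{KG}, and a query algorithm can reset these while addressing few systems in each branch of a superposition.

For distillable sources, Theorem~\ref{thm:rates} answers the question of~\cite{LRS} for LOCC: correlated catalysts improve no conversion rate. In particular, if catalysts take a single copy of a distillable $\rho$ arbitrarily close to $\sigma$, then $R(\rho\to\sigma)\geq1$. The case $\rho=\Phi$ recovers the equality of the ordinary, marginal and catalytic entanglement costs~\cite{C3,C4}. When the target is $\Phi$, no assumption on the source is needed. Indeed, $\Rm(\rho\to\Phi)>0$ yields states close enough to $\Phi$ for hashing~\cite{BDSW}, so $\rho$ is then distillable. Thus $\Rc(\rho\to\Phi)=R(\rho\to\Phi)$ for every $\rho$, whatever its partial transpose.

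The results also apply to channels with memory. Send half of a fixed pure state through each of $n$ uses, and suppose that the average two-body marginal of the outputs tends to $\sigma\ox\sigma$ for a distillable $\sigma$. With two-way classical communication, Theorem~\ref{thm:iid} then supplies a tensor power of $\sigma$, the kind of state from which the construction of~\cite{HHWY} starts. Decoupling in (\ref{eq:ideal}) requires that the permutation be forgotten. An eavesdropper who remembers it is not decoupled, but she holds at most a purification of a state close to $\tau^{\ox n}$.

Several questions remain. The exponents in Theorem~\ref{thm:oneshot} were chosen for convenience, and we have no matching lower bound. For undistillable sources we do not know whether the sublinear entanglement can be dropped, so either inequality in Theorem~\ref{thm:rates} might be strict there. Finally, \cite{HHWY} closes with the hope that an additive function might characterize a rate that resists a single-letter formula. Theorem~\ref{thm:dual} shows that a family of additive functions does so for entanglement conversion. Its proof is not constructive, however, and it gives no way to compute a rate.

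\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
The query is the product of $K$ controlled swaps, one for each share. Alice performs her own. For each other party in turn, she teleports $I$ and the corresponding share of $S_0$. That party performs the controlled swap and teleports both back. In total $O(\log2g)$ qubits are sent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
For a unitary $U$, write $\tau^{1/2}U=WB$ with $W$ unitary and $B$ upper triangular with positive diagonal. Put $x_a=B_{aa}^2$. Then $W^\dagger\tau W=BB^\dagger$ and $\|B\|_2=1$. Let $\Pi_\lambda$ project onto $H_\lambda$. Schur's lemma gives
\[
1=\sum_\lambda\dim V_\lambda\int U^{\ox L}\,\Pi_\lambda\,(U^\dagger)^{\ox L}\,dU,
\]
where $dU$ is Haar measure. Conjugate by $(\tau^{1/2})^{\ox L}$. Since $B^{\ox L}$ acts on $H_\lambda$ as the scalar $\prod_aB_{aa}^{\lambda_a}$, we obtain
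\[
\tau^{\ox L}=\sum_\lambda\int P(\lambda,U)\,\pi_{\lambda,W}\,dU,\qquad
P(\lambda,U)=\dim V_\lambda\,\dim[\lambda]\prod_ax_a^{\lambda_a}.
\]
Taking the trace shows that $P$ is a probability density. This defines the pair $(\lambda,W)$.

Put $z=\lambda/L$. We use the standard bounds $\dim V_\lambda\leq(L+1)^{d^2}$ and $\dim[\lambda]\leq\prod_az_a^{-\lambda_a}$. The inequality $\ln u\geq2(1-u^{-1/2})$ gives
\[
\sum_az_a\ln\frac{z_a}{x_a}\geq2-2\sum_a\sqrt{z_ax_a}=\big\|B-\diag\sqrt z\big\|_2^2 .
\]
Hence $P(\lambda,U)\leq(L+1)^{d^2}\exp(-L\|B-\diag\sqrt z\|_2^2)$. There are at most $(L+1)^d$ partitions. So, for large enough $C$, the event $\|B-\diag\sqrt z\|_2\leq\ep_L/2$ has probability at least $1-1/L$. On this event $\|BB^\dagger-\diag z\|_2\leq\ep_L$, which is (i). There we also have $|x_a-z_a|\leq\ep_L$ and, by Weyl's inequality, $|z_a-p_a|\leq\ep_L$.

For (ii) we may assume that $r\ep_L/\gamma$ is below a small constant, since the claim is otherwise trivial. Then $r\leq L\ep_L$, and $\ep_L$ is small compared with $\gamma$. Put $l_a=\lambda_a+d-a$. The Weyl and Frobenius dimension formulas give
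\[
P(\lambda,U)=C_{d,L}\prod_{a<b}(l_a-l_b)^2\prod_a\frac{(Lx_a)^{\lambda_a}}{l_a!},
\]
with $C_{d,L}$ independent of $\lambda$ and $U$. On the event above, every $l_a$ and every $l_a-l_b$ with $a<b$ is at least $\gamma L/2$, and $\lambda+e$ is a partition. Replacing $\lambda$ by $\lambda+e$ multiplies the first product by $1+O(r/\gamma L)$. It multiplies the second by at most $dr$ factors of the form $(Lx_a/(l_a+j))^{\pm1}$ with $|j|\leq r$, each equal to $1+O(\ep_L/\gamma)$. So on that event
\[
P(\lambda+e,U)\geq\big(1-O(r\ep_L/\gamma)\big)P(\lambda,U).
\]
Extend $P$ by zero to all $\lambda\in\mathbb Z^d$. Both $P$ and its translate are probability densities, so their total variation distance is at most $O(r\ep_L/\gamma)+1/L$. Since $W$ depends only on $U$ and $\|\pi_{\lambda,W}\|_1\leq1$, (ii) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:casimir}]
From $[J_{ab},J_{ba}]=J_{aa}-J_{bb}$ we get
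\[
\sum_{a,b}J_{ab}J_{ba}=2\Gamma+\sum_at_a(t_a+d+1-2a).
\]
The left side is the Casimir operator, which is constant on each shape. Evaluating it on $H_\mu$, where $\Gamma=0$, shows that its value is $\sum_a\mu_a(\mu_a+d+1-2a)$. Therefore
\[
2\Gamma=\sum_a(\mu_a-t_a)(\mu_a+t_a+d+1-2a).
\]
Substitute $\mu_a-t_a=N_a-N_{a-1}$, with $N_0=N_d=0$, and sum by parts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Fix a product $\{F_z\}$ of informationally complete measurements on the shares of $S$. There are Hermitian matrices $Y_z$ such that $\sum_z\Tr[F_zX]\,Y_z=X$ for all $X$. Permute the systems at random and measure the first $m$, with outcomes $y=(z_1,\dots,z_m)$. Let $Y=m^{-1}\sum_jY_{z_j}$, and let $\zeta'_y$ be the conditional state of the other $n'=n-m$ systems, averaged over the permutation.

Take a Hermitian $X$ with $\|X\|_2=1$, and expand the expectation of $(J(X)/n'-\Tr XY)^2$ as a sum over pairs of systems. Every term involving two distinct systems, measured or not, has expectation $\Tr[\omega_2(X\ox X)]$. The coefficients of all terms sum to zero, and the terms involving a single system are bounded and have total weight $1/n'+1/m$. The expectation is thus $O(1/m)$, and so
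\[
\bE\,v(\zeta'_y,n'Y)=O(n^2/m).
\]
Let $\hat\tau$ be the density matrix nearest to $Y$ in $\|\cdot\|_2$. The average one-body marginal of $\zeta'_y$ is a density matrix, and by Jensen's inequality it is within $\sqrt{v(\zeta'_y,n'Y)}/n'$ of $Y$. The same bound therefore holds for $\hat\tau$. With (\ref{eq:triangle}) this gives
\[
\bE\|\hat\tau-Y\|_2=O(m^{-1/2}),\qquad\bE\,v(\zeta'_y,n'\hat\tau)=O(n^2/m).
\]

Let $\ket{u_1},\dots,\ket{u_d}$ be eigenvectors of $\hat\tau$ in order of decreasing eigenvalue. For each $a$, Alice distributes $m(d+1-a)$ systems in the state $\ket{u_a}$. There are now $M$ systems, and we put
\[
\tau=\frac1M\Big(n'\hat\tau+m\sum_a(d+1-a)\proj{u_a}\Big).
\]
Its spectrum has the required gaps. The new systems are independent, and their means are included in $M\tau$, so they add $O(m)$ to $v$. This proves (\ref{eq:spread}). Finally, $Y$ is bounded, and expanding $Y^{\ox k}$ gives $\bE\,Y^{\ox k}=\omega_k+O(1/m)$ for fixed $k$. Since $\|\tau-\hat\tau\|_1=O(m/n)$, (\ref{eq:marginals}) follows.
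\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
We may assume that $\eta$ is below a small constant, since otherwise Alice can afford to distribute $\sigma^{\ox n}$. Let $P$ project onto the eigenvalues of $\sigma$ above $\sqrt\eta$. Then
\[
P\tau P\leq P\sigma P+\eta P\leq(1+\sqrt\eta)\sigma,\qquad\Tr[\tau(1-P)]\leq(d+1)\sqrt\eta .
\]
Suppose that $\{P,1-P\}$ is measured on every system, and call the systems with outcome $1-P$ \emph{faulty}. Keep each of the others with probability $1/(1+\sqrt\eta)$. Replace every system that is not kept by the state proportional to $\sigma-P\tau P/(1+\sqrt\eta)$. The result is exactly $\sigma^{\ox n}$. With probability tending to one, only $O(\sqrt\eta\,n)$ replacements are needed, and we abort otherwise. It remains to perform the measurement cheaply.

Two queries give a phase oracle for being faulty. Any algorithm built from this oracle is controlled by the commuting projectors $P^{(i)}$, so it can be analyzed for each fixed set of faulty systems. Suppose that it outputs this set with probability $1-\theta$ on average. Deleting the wrong outputs changes the purified global state by a vector of norm $\sqrt\theta$. What remains records the set exactly, so the algorithm reproduces the ideal measurement on $\tau^{\ox n}$ with error $O(\sqrt\theta)$.

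Put $\eta_0=2(d+1)\sqrt\eta$ and $\eta_{j+1}=\eta_j^{5/4}$. With probability tending to one, at most $\eta_0n$ systems are faulty. We run a stage for each $j$ with $\eta_jn\geq1$. In stage $j$, a public random permutation divides the systems into groups of size $g_j=\lceil\eta_j^{-1/2}\rceil$, the last possibly smaller. In each group Alice runs (A3), marking the faulty systems not yet found, and checks the answer with one more oracle call. By Lemma~\ref{lem:query}, the total cost is
\[
\sum_jO\Big(\frac n{g_j}\sqrt{g_j}\,\log2g_j\Big)=O\big(n\eta_0^{1/4}\log(1/\eta_0)\big)=O(\eta^{1/9}n).
\]

Suppose that at most $\eta_jn$ faulty systems remain unfound before stage $j$. Let $Z$ count those that share a group with another. All the rest are found, and
\[
\bE Z\leq\eta_jn\cdot\eta_j(g_j-1)\leq\eta_j^{3/2}n .
\]
By Markov's inequality, $Z>\eta_{j+1}n$ with probability at most $\eta_j^{1/4}$, which is summable in $j$. For each fixed $j$, this probability also tends to zero uniformly as $n\to\infty$. Indeed, a transposition changes $Z$ by $O(1)$, so $Z$ exceeds its mean by $u$ with probability at most $e^{-\Omega(u^2/n)}$~\cite{Maurey}. By dominated convergence, the probability that any stage fails tends to zero. If none fails, fewer than one faulty system remains unfound at the end.
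\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:catalyst}]
Let an LOCC map take $\rho^{\ox k}\ox\xi$ to a state with marginal $\Omega$ on an output block of $\ell$ systems and marginal $\xi$ on the catalyst, whose dimension is $D$. Apply the map repeatedly, each time with fresh copies of $\rho$ and the same catalyst register. Imagine measuring every output block with a fixed product of local informationally complete measurements. If the register starts in the state $\chi$, let $\mathbb P_\chi$ be the law of the infinite sequence of outcomes. Under $\mathbb P_\xi$, each outcome is distributed as the measurement of $\Omega$.

The maximally mixed state $\pi$ of the register can be prepared locally, and $\xi\leq D\pi$. Hence $\mathbb P_\xi$ has a density $h\leq D$ with respect to $\mathbb P_\pi$. Let $h_j$ be its conditional expectation given the first $j$ outcomes. By martingale convergence, $h_j\to h$ in $L^1(\mathbb P_\pi)$.

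The parties start from $\pi$, run and measure $j$ blocks, and accept with probability $h_j/D$. They accept with overall probability $1/D$, and they start again if they reject. Given acceptance, the whole sequence of outcomes would have law $h_j\mathbb P_\pi$, which tends to $\mathbb P_\xi$ in total variation. The measurement is informationally complete. So, for any $\ep>0$ and large enough $j$, \emph{every} later block has marginal within $\ep$ of $\Omega$. That marginal does not depend on whether the other later blocks are measured or kept, so the parties keep them all. Limiting the number of restarts to a large constant adds at most $\ep$ to the error.

They can thus produce arbitrarily many blocks with marginals within $2\ep$ of $\Omega$, using $k$ copies of $\rho$ for each block and a fixed number of additional copies. The rate tends to $\ell/k$, which proves the lemma.
\end{proof}

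\end{document}
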